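\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\oY}{\overline{Y}}
\newcommand{\wY}{\widehat{Y}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{\bf Sharp Sample Size Formulas for Direct and Spillover Effects in
Two-Stage Randomized Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Joint hypotheses about direct and spillover effects in two-stage randomized
experiments are tested with a Wald statistic whose covariance estimator is
conservative. Jiang, Imai and Malani (2023) gave a formula for the number of
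clusters that this test needs. We show that their formula can miss the nominal
power as soon as two effects are tested together, and we derive its sharp
replacement. However many assignment mechanisms are used, conservativeness costs
at most one degree of freedom for direct effects and at most two for any linear
hypothesis. The new formula needs no additional input and does not assume
stratified interference. We then optimize over all tests. For heterogeneous
direct effects in large clusters, we find the exact minimax number of clusters,
which is strictly smaller than the earlier formula, and a test that attains it.
For spillover effects with two equally allocated mechanisms, at 5\% level and
80\% power, no test can lower our formula by as much as 0.2\%. The proofs rest
on an extremal inequality for lower tails of noncentral Gaussian quadratic forms.

\bigskip
\noindent{\bf Keywords:} conservative variance estimation, Gaussian quadratic
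forms, minimax testing, randomization-based inference, statistical power
\end{abstract}

\section{Introduction}

When the treatment of one unit can affect others in its cluster, two-stage
randomization makes it possible to separate direct from spillover effects
\citep{HH}. Clusters are first allocated to assignment mechanisms, and each
mechanism then determines how many units are treated. Randomization-based
inference for this design is well developed \citep[e.g.,][]{LH,BF,ZD}, and it
now extends to settings without exposure mappings and with interference across
clusters \citep{HT}.

Less is known about how large such an experiment should be. The covariance matrix
of the estimators is not identified, so tests use an upper bound on it. This
protects the level, but it makes the power depend on the unidentified part.
\citet{JIM}, henceforth JIM, address this problem in their general sample size
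formula (Theorem~6; we follow the numbering of the arXiv version). The theorem
states that, for a test of $k$ contrasts, it is safe to calculate power as if the
upper bound were exact, using the noncentral $\chi^2$ distribution with $k$
degrees of freedom.

This paper has three main results. First, we show that this calculation is not
safe in general, and we find the exact worst case. The degrees of freedom under
the alternative must be reduced by a number that is at most one for direct
effects and at most two in general. The resulting formula holds without JIM's
assumption of stratified interference, and it cannot be improved even under that
assumption. Second, for direct effects we recalibrate the test and give its
sample size formula. When clusters are large and their effects differ, it
guarantees the nominal power with strictly fewer clusters than JIM prescribe.
Third, we prove lower bounds that apply to every test. They show that the second
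formula is minimax in that regime, and that for spillover effects the shortfall
of JIM's formula cannot be repaired by changing the test.

Apart from JIM, the closest work is that of \citet{BLD}. For a single contrast in
a two-arm experiment, they show that ignoring the unidentified variance component
gives a conservative sample size when the target power is at least one half. They
leave multi-arm experiments for future work; our results show that this
conclusion does not extend to joint tests. \citet{Baird} study power in two-stage
designs under a super-population model, where the issue does not arise.
Technically, we build on the method of moving weight between two terms of a
quadratic form and reading off the effect from the slope of an auxiliary density
\citep{Bock,SB,RS}. \citet{Hallman} uses it for central forms with a given trace
and bounded eigenvalues. He obtains the same extremal spectrum as we do, on a
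tail region whose exact boundary is conjectured. Power analysis calls for a
noncentral inequality, with a mean of unknown direction and an explicit region
that reaches close to the center of the distribution. \citet{MN} give other
comparisons of noncentral forms, with the weights held fixed.

Section~\ref{sec:example} gives an example in which the existing formula fails,
and Section~\ref{sec:design} sets up the design. Section~\ref{sec:main} states
the results, which Section~\ref{sec:numbers} illustrates numerically.
Section~\ref{sec:conclusion} lists open questions. The proofs are in the
Supplementary Appendix.

\section{A Motivating Example}\label{sec:example}

Suppose that half of $J$ clusters are allocated to each of two mechanisms. Let
$(\xi_j,\xi_j')$ equal each of the four pairs $(\pm1,\pm1)$ in a quarter of the
clusters. Write $Y_{ij}(z,a)$ for the outcome of unit $i$ in cluster $j$ under
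its own treatment $z$ and mechanism $a$, and let
\begin{align*}
Y_{ij}(1,1)&=\oY(1,1)+\xi_j, & Y_{ij}(0,1)&=\oY(0,1)+\xi_j',\\
Y_{ij}(1,2)&=\oY(1,2)+\xi_j', & Y_{ij}(0,2)&=\oY(0,2)+\xi_j .
\end{align*}
This population meets all of JIM's assumptions, including their simplifying
assumption of equal variances. Let both direct effects $\oY(1,a)-\oY(0,a)$ equal
a small number $\mu$. For 80\% power at the 5\% level, their formula prescribes
$J\mu^2/2=9.63$.

The two groups of clusters are complementary, and $\xi_j-\xi_j'$ sums to zero.
The two estimated direct effects are therefore always equal. As a result, the
Wald statistic is asymptotically distributed as $(G+\sqrt{9.63})^2$, with $G$
standard normal, but it is compared with $5.99$, the critical value for two
degrees of freedom. As $\mu\to0$ and the prescribed $J$ grows, the power tends to
\[
\Pr\{(G+\sqrt{9.63})^2>5.99\}\approx0.744<0.8 .
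\]
The same happens to the test of no spillover effect when both spillover effects
equal $\mu$. Thus Theorems~6, 7 and~9 of JIM do not guarantee the stated power at
the number of clusters they prescribe. Their proof compares one coordinate at a
time as $J\to\infty$ with the effect held fixed, whereas the noncentrality stays
bounded at the prescribed $J$.

\section{Experimental Design and Causal Quantities}\label{sec:design}

\subsection{Assumptions}

There are $J$ clusters, of sizes $n_1,\dots,n_J$, and a fixed number $m\ge2$ of
mechanisms. Let $A_j$ be the mechanism of cluster $j$ and $Z_{ij}\in\{0,1\}$ the
treatment of its $i$th unit. Mechanism $a$ is used in $J_a=q_aJ\ge2$ clusters. In
cluster $j$, it puts $n_{jz}(a)\ge1$ units in condition $z$. Potential outcomes
are fixed.

\begin{assumption}[Two-Stage Randomization]\label{a:design}
The vector $(A_1,\dots,A_J)$ is uniform over the allocations with $J_a$ clusters
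under each mechanism $a$. Given this vector, the treated units form independent
simple random samples of sizes $n_{j1}(A_j)$ from the clusters.
\end{assumption}

\begin{assumption}[No Interference Between Clusters]\label{a:partial}
Outcomes in a cluster depend only on the treatments in that cluster.
\end{assumption}

\begin{assumption}[Stratified Interference]\label{a:strat}
An outcome depends on the treatments of other units in the cluster only through
the number treated, so that it can be written $Y_{ij}(z,a)$.
\end{assumption}

Our main formula uses only the first two assumptions, whereas our lower bounds
use populations that satisfy all three. For the lower bounds
(Theorems~\ref{t:sharp} and~\ref{t:minimax}), we take
$n_{j1}(1),\dots,n_{j1}(m)$ to be distinct in each cluster, so that the values
$Y_{ij}(z,a)$ can be chosen freely.

\subsection{Direct and spillover effects}

Let $U_j(a)\in\mathbb R^2$ be the random vector of mean outcomes among the
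treated and control units when cluster $j$ is under mechanism $a$. Define
\[
\oY_j(a)=(\oY_j(1,a),\oY_j(0,a))^\top=\E\{U_j(a)\},\qquad
\oY(a)=(\oY(1,a),\oY(0,a))^\top=\frac1J\sum_{j=1}^J\oY_j(a),
\]
and stack $\oY(1),\dots,\oY(m)$ into $\oY\in\mathbb R^{2m}$. These are the
average potential outcomes of \citet{HH}. The quantity of interest is $x=C\oY$,
where $C$ is a $k\times2m$ matrix of rank $k$, and we test $H_0:x=0$. As in JIM,
$C_1$ gives the $k=m$ direct effects $\oY(1,a)-\oY(0,a)$, and $C_2$ gives their
$q_a$-weighted average, the marginal direct effect. The matrix $C_3$ gives the
$k=2(m-1)$ spillover effects $\oY(z,a)-\oY(z,a+1)$.

\section{Sharp Power Analysis for Two-Stage Randomized Experiments}\label{sec:main}

We first bound the conservativeness of the variance estimator and then convert
that bound into a sample size formula. The last two subsections consider other
tests.

\subsection{Variance and the Wald test}

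Let $\wY(a)$ and $\widehat\Omega_a$ be the sample mean and sample covariance
matrix of $\{U_j(a):A_j=a\}$. Stack the means into $\wY$ and put
$\widehat D=\diag(\widehat\Omega_1/q_1,\dots,\widehat\Omega_m/q_m)$. The test of
JIM rejects when
\[
T=J(C\wY)^\top(C\widehat DC^\top)^{-1}(C\wY)
\]
exceeds $\chi^2_{1-\alpha}(k)$, the $1-\alpha$ quantile of the $\chi^2$
distribution with $k$ degrees of freedom.

Let $S_b$ be the $2m\times2m$ covariance matrix of the stacked vectors
$(\oY_j(1),\dots,\oY_j(m))$ across clusters, with divisor $J-1$, and let $B_a$ be
its $a$th diagonal block. Define
\[
\Lambda_a=\frac1J\sum_{j=1}^J\cov\{U_j(a)\},\quad \Omega_a=B_a+\Lambda_a,\quad
V=\diag\Big(\frac{\Omega_1}{q_1},\dots,\frac{\Omega_m}{q_m}\Big),\quad W=CVC^\top .
\]
The usual sampling calculations give $\E(\widehat D)=V$ and $J\cov(\wY)=V-S_b$.
Limits are taken along sequences of finite populations with $J\to\infty$. All of
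the quantities above, including $x$, may depend on $J$.

\begin{condition}\label{c:reg}
For every $a$: (a) $q_a$ has a positive limit; (b) $C$ and $V$ are bounded, and
the smallest eigenvalue of $W$ is bounded away from zero;
(c) $J^{-2}\sum_j\E\|U_j(a)-\oY(a)\|^4\to0$.
\end{condition}

Except for the nonsingularity of $W$, which the Wald test presupposes, this
follows from the regularity condition of JIM. The standardized estimator
$\sqrt J\,W^{-1/2}C\wY$ has covariance matrix $I_k-R$, where
\[
R=W^{-1/2}CS_bC^\top W^{-1/2}.
\]
We call $\kappa=\tr R$ the number of \emph{lost degrees of freedom}. Although $R$
is not identified, $\kappa$ is small for every $m$. Write
$C=(C_{(1)},\dots,C_{(m)})$ in blocks of two columns, and let
$b_a=(1,-1)B_a(1,-1)^\top$ and $\omega_a=(1,-1)\Omega_a(1,-1)^\top$.

\begin{theorem}[Lost Degrees of Freedom]\label{t:trace}
Suppose that $W$ is nonsingular. Let $\gamma\in[0,1]$ satisfy
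$B_a\preceq\gamma\Omega_a$ for all $a$; the value $\gamma=1$ always does. Then
$0\preceq R\preceq I_k$ and
\[
\kappa\le\gamma\sum_{a=1}^mq_a\rank(C_{(a)})\le2 .
\]
For the direct effects, $\kappa=\sum_aq_ab_a/\omega_a\le1$.
\end{theorem}

\subsection{Sample size formula}

For real $\nu\ge1$ and $\Delta\ge0$, and independent standard normal
$G_1,G_2,\dots$, let
\[
Q_\nu(\Delta)=(G_1+\sqrt\Delta)^2+\sum_{i=2}^{\lfloor\nu\rfloor}G_i^2
+(\nu-\lfloor\nu\rfloor)G_{\lfloor\nu\rfloor+1}^2 .
\]
This variable is stochastically increasing in $\nu$ and $\Delta$, and it is
noncentral $\chi^2$ when $\nu$ is an integer. Let $s^2(t,1-\beta,\nu)$ be the
smallest $\Delta$ with $\Pr\{Q_\nu(\Delta)>t\}\ge1-\beta$. The formula of JIM is
$J\ge s^2(\chi^2_{1-\alpha}(k),1-\beta,k)/(x^\top W^{-1}x)$.

Let $\bar\kappa\in[0,2]$ be an upper bound on $\kappa$. If $k=3$, we round a
value in $(1,2)$ up to $2$; this case is never needed for $C_1$, $C_2$ or $C_3$.
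Put
\begin{equation}\label{e:nu}
\nu=\max(1,k-\bar\kappa),\qquad
c=\begin{cases}5/2&\text{if }k-\nu\le1,\\ 4&\text{if }k-\nu>1.\end{cases}
\end{equation}
The next theorem is our main result.

\begin{theorem}[General Sample Size Formula]\label{t:main}
Suppose that Assumptions~\ref{a:design} and~\ref{a:partial} and
Condition~\ref{c:reg} hold, and that $\limsup\kappa\le\bar\kappa$.
\begin{enumerate}
\item[(a)] Let $t,\Delta>0$ satisfy $\Delta\ge t+c-\nu$. If
$\liminf Jx^\top W^{-1}x\ge\Delta$, then
\[
\liminf\Pr(T>t)\ \ge\ \Pr\{Q_\nu(\Delta)>t\}.
\]
\item[(b)] Let $\alpha\le0.05$ and $\beta\le0.2$. The Wald test has asymptotic
power at least $1-\beta$ if
\begin{equation}\label{e:formula}
J\ \ge\ \frac{s^2(\chi^2_{1-\alpha}(k),\,1-\beta,\,\nu)}
{x^\top\{C\,\E(\widehat D)\,C^\top\}^{-1}x}.
\end{equation}
\end{enumerate}
\end{theorem}

By Theorem~\ref{t:trace}, one may always take $\nu=m-1$ for the direct effects
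and $\nu=\max(1,2m-4)$ for the spillover effects. These choices use the same
inputs as JIM. Information about the between-cluster share of the variance gives
a smaller $\bar\kappa$, and hence a smaller experiment. The denominator
of~\eqref{e:formula} is that of JIM, so their simplified expressions for it still
apply. When $k=1$, as for the marginal direct effect, the two formulas agree. For
other values of $\alpha$ and $\beta$, part~(a) shows that \eqref{e:formula} is
valid once its numerator is replaced by the larger of $s^2$ and
$\chi^2_{1-\alpha}(k)+c-\nu$.

No better guarantee can be stated in terms of $\bar\kappa$ and $x^\top W^{-1}x$.

\begin{theorem}[Sharpness]\label{t:sharp}
Let $C=C_1$ and $\bar\kappa\in[0,1]$, or let $C=C_3$ and $\bar\kappa\in[0,2]$.
Fix any sequence of designs with bounded cluster sizes that satisfies
Assumption~\ref{a:design} and Condition~\ref{c:reg}(a). For every $\Delta>0$,
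there are populations with bounded outcomes that satisfy
Assumptions~\ref{a:partial} and~\ref{a:strat} and Condition~\ref{c:reg}, and for
which
\[
\kappa\to k-\nu\le\bar\kappa,\qquad Jx^\top W^{-1}x=\Delta,\qquad
T\stackrel{d}{\to}Q_\nu(\Delta).
\]
In particular, the numerator of~\eqref{e:formula} cannot be reduced.
\end{theorem}

\subsection{A smaller sample size for direct effects}

For direct effects, $\kappa$ involves no covariance between different mechanisms.
We can therefore bound it from below by using within-cluster sample variances, as
in the variance estimator of \citet{HH}. Under Assumption~\ref{a:strat}, let
$\sigma_j^2(z,a)$ be the variance of $Y_{ij}(z,a)$ in cluster $j$, with divisor
$n_j-1$. Let $\widehat\sigma_j^2(z)$ be the sample variance among its units with
$Z_{ij}=z$. Define
\[
w_a=\frac1J\sum_{j=1}^J\sum_{z=0,1}\frac{\sigma_j^2(z,a)}{n_{jz}(a)},\qquad
\widehat w_a=\frac1{J_a}\sum_{j:A_j=a}\sum_{z=0,1}\frac{\widehat\sigma_j^2(z)}{n_{jz}(a)},
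\]
and, with $\widehat\omega_a=(1,-1)\widehat\Omega_a(1,-1)^\top$,
\[
\kappa_0=\sum_{a=1}^mq_a\Big(1-\frac{w_a}{\omega_a}\Big)_+,\qquad
\widehat\kappa=\sum_{a=1}^mq_a\Big(1-\frac{\widehat w_a}{\widehat\omega_a}\Big)_+ .
\]
For $u\in[0,1]$, let $t_\alpha(u)$ be the $1-\alpha$ quantile of $Q_{m-u}(0)$. It
decreases continuously from $\chi^2_{1-\alpha}(m)$ to $\chi^2_{1-\alpha}(m-1)$.
The \emph{recalibrated test} rejects when $T>t_\alpha(\widehat\kappa)$, so it
rejects whenever the Wald test does.

\begin{condition}\label{c:within}
For all $z$ and $a$, we have $\min_jn_{jz}(a)\ge2$ and
$J^{-2}\sum_jn_j^{-1}\sum_i\{Y_{ij}(z,a)-\oY_j(z,a)\}^4\to0$.
\end{condition}

\begin{theorem}[Sample Size Formula for the Recalibrated Test]\label{t:recal}
Let $C=C_1$, $\alpha\le0.05$ and $\beta\le0.2$. Under
Assumptions~\ref{a:design}--\ref{a:strat} and Conditions~\ref{c:reg}
and~\ref{c:within}, the recalibrated test has asymptotic level at most $\alpha$.
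If $\liminf\kappa_0\ge\underline\kappa\ge0$ and
$\limsup\kappa\le\bar\kappa\le1$, it has asymptotic power at least $1-\beta$ when
\begin{equation}\label{e:recal}
J\ \ge\ \frac{s^2(t_\alpha(\underline\kappa),\,1-\beta,\,m-\bar\kappa)}{x^\top W^{-1}x}.
\end{equation}
If $w_a\to0$ for all $a$, we may take $\underline\kappa=\bar\kappa=1$. The
numerator is then
\begin{equation}\label{e:strict}
s^2(\chi^2_{1-\alpha}(m-1),1-\beta,m-1)\ <\ s^2(\chi^2_{1-\alpha}(m),1-\beta,m).
\end{equation}
\end{theorem}

The right side of~\eqref{e:strict} is the numerator of JIM. The limit $w_a\to0$
holds when the treated and control groups in all clusters grow and the
within-cluster variances stay bounded. Condition~\ref{c:reg}(b) then says that
the direct effects vary across clusters. By continuity, \eqref{e:recal} is also
below JIM's formula for fixed cluster sizes if every $w_a/\omega_a$ is small
enough.

\subsection{Optimality among all tests}

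Fix a sequence of designs that satisfies Assumption~\ref{a:design} and
Condition~\ref{c:reg}(a), and a class $\mathcal P$ of sequences of populations. A
test may be any sequence of possibly randomized functions of the observed data.
We say that it \emph{succeeds at $\Delta$} if, along every sequence in
$\mathcal P$, its rejection probability has $\limsup$ at most $\alpha$ when
$x=0$, and $\liminf$ at least $1-\beta$ when $\liminf Jx^\top W^{-1}x\ge\Delta$.
Let $\Delta^*$ be the infimum of the values at which some test succeeds. It is
the best possible numerator in a sample size formula.

\begin{theorem}[Minimax Number of Clusters]\label{t:minimax}
Let $\alpha\le0.05$ and $\beta\le0.2$.
\begin{enumerate}
\item[(a)] Let $C=C_1$ and all $n_{jz}(a)\ge2$, and fix
$\omega_1^*,\dots,\omega_m^*>0$. Let $\mathcal P$ consist of the sequences that
satisfy Assumptions~\ref{a:partial} and~\ref{a:strat} and Conditions~\ref{c:reg}
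and~\ref{c:within}, with $\omega_a\to\omega_a^*$ and $w_a\to0$. Then
\[
\Delta^*=s^2(\chi^2_{1-\alpha}(m-1),1-\beta,m-1),
\]
and the recalibrated test succeeds at $\Delta^*$.
\item[(b)] Let $C=C_3$, $m=2$ and $J_1=J_2$. Let $\mathcal P$ consist of the
sequences that satisfy Assumptions~\ref{a:partial} and~\ref{a:strat} and
Condition~\ref{c:reg}, with $\Omega_a\to I_2$. Put $t=\chi^2_{1-\alpha}(2)$. If
some test succeeds at $\Delta\ge1$, then
\begin{equation}\label{e:lower}
1-\beta\ \le\ \Pr\{Q_1(\Delta)>t\}
+\Pr\Big\{Q_1(\Delta)\le\frac{4t}{\cosh^2\sqrt{\Delta t}}\Big\}.
\end{equation}
For $\alpha=0.05$ and $\beta=0.2$, it follows that
$10.81\le\Delta^*\le s^2(t,0.8,1)<10.83$.
\end{enumerate}
\end{theorem}

The first term in~\eqref{e:lower} is the power guaranteed by
Theorem~\ref{t:main}. For $\alpha=0.05$, the second is below $10^{-4}$ at both
$\Delta=9.63$ and $\Delta=10.81$. Hence, in the setting of part~(b), no valid
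test can guarantee a power above $0.745$ with the number of clusters that JIM
prescribe for $0.8$.

\section{Numerical Illustration}\label{sec:numbers}

All three formulas have the same denominator, so Table~\ref{tab} compares their
numerators. The health insurance experiment analyzed by JIM has three mechanisms.
For such a design, and without further information about $\kappa$, the Wald test
needs about 11\% more clusters than JIM's formula for the direct effects, and
about 19\% more for the spillover effects. In the large-cluster regime, the
recalibrated test needs about 12\% fewer for the direct effects.

\begin{table}[ht]
\centering
\caption{Numerators of the sample size formulas for $\alpha=0.05$ and
$\beta=0.2$. Theorem~\ref{t:main} is used with $\bar\kappa=1$ for direct effects
and $\bar\kappa=2$ for spillover effects.}\label{tab}
\medskip
\begin{tabular}{lccccc}
\hline
Effects & $m$ & $k$ & JIM & Theorem~\ref{t:main} & Theorem~\ref{t:recal} ($w_a\to0$)\\
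\hline
Direct    & 2 & 2 & 9.6  & 10.8 & 7.8\\
          & 3 & 3 & 10.9 & 12.1 & 9.6\\
          & 4 & 4 & 11.9 & 13.1 & 10.9\\
Spillover & 2 & 2 & 9.6  & 10.8 & --\\
          & 3 & 4 & 11.9 & 14.2 & --\\
          & 4 & 6 & 13.6 & 15.9 & --\\
\hline
\end{tabular}
\end{table}

\section{Concluding Remarks}\label{sec:conclusion}

We have determined the worst-case power of the conservative Wald test in
two-stage randomized experiments, together with the number of clusters that it
requires. Three questions remain open. First, our guarantees are asymptotic with
$m$ fixed, and finite-sample error bounds would be useful for small experiments.
Second, Theorem~\ref{t:sharp} concerns the Wald test, and we have proved
optimality among all tests only in the two settings of Theorem~\ref{t:minimax}.
We do not know the minimax number of clusters for spillover effects with three or
more mechanisms. Third, the worst case is taken over all effects of a given
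standardized size. Knowledge of the direction of the effect may permit a smaller
experiment.

\begin{thebibliography}{99}\small

\bibitem[Baird et~al.(2018)]{Baird}
Baird, S., Bohren, J.~A., McIntosh, C. and \"Ozler, B. (2018). Optimal design of
experiments in the presence of interference. \emph{Review of Economics and
Statistics} 100, 844--860.

\bibitem[Basse and Feller(2018)]{BF}
Basse, G. and Feller, A. (2018). Analyzing two-stage experiments in the presence
of interference. \emph{Journal of the American Statistical Association} 113, 41--55.

\bibitem[Bock et~al.(1987)]{Bock}
Bock, M.~E., Diaconis, P., Huffer, F.~W. and Perlman, M.~D. (1987). Inequalities
for linear combinations of gamma random variables. \emph{Canadian Journal of
Statistics} 15, 387--395.

\bibitem[Branson et~al.(2024)]{BLD}
Branson, Z., Li, X. and Ding, P. (2024). Power and sample size calculations for
rerandomization. \emph{Biometrika} 111, 355--363. arXiv:2201.02486.

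\bibitem[Ehrhard(1983)]{Ehrhard}
Ehrhard, A. (1983). Sym\'etrisation dans l'espace de Gauss. \emph{Mathematica
Scandinavica} 53, 281--301.

\bibitem[Hallman(2024)]{Hallman}
Hallman, E. (2024). Extremal bounds for Gaussian trace estimation. arXiv:2411.15454.

\bibitem[He and Tchetgen~Tchetgen(2026)]{HT}
He, Y. and Tchetgen Tchetgen, E.~J. (2026). A general exposure-mapping-agnostic
framework for causal inference under interference. arXiv:2607.04644.

\bibitem[Hudgens and Halloran(2008)]{HH}
Hudgens, M.~G. and Halloran, M.~E. (2008). Toward causal inference with
interference. \emph{Journal of the American Statistical Association} 103, 832--842.

\bibitem[Ibragimov(1956)]{Ibragimov}
Ibragimov, I.~A. (1956). On the composition of unimodal distributions.
\emph{Theory of Probability and Its Applications} 1, 255--260.

\bibitem[Jiang et~al.(2023)]{JIM}
Jiang, Z., Imai, K. and Malani, A. (2023). Statistical inference and power
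analysis for direct and spillover effects in two-stage randomized experiments.
\emph{Biometrics} 79, 2370--2381. arXiv:2011.07677.

\bibitem[Li and Ding(2017)]{LD}
Li, X. and Ding, P. (2017). General forms of finite population central limit
theorems with applications to causal inference. \emph{Journal of the American
Statistical Association} 112, 1759--1769.

\bibitem[Liu and Hudgens(2014)]{LH}
Liu, L. and Hudgens, M.~G. (2014). Large sample randomization inference of causal
effects in the presence of interference. \emph{Journal of the American
Statistical Association} 109, 288--301.

\bibitem[Mathew and Nordstr\"om(1997)]{MN}
Mathew, T. and Nordstr\"om, K. (1997). Inequalities for the probability content
of a rotated ellipse and related stochastic domination results. \emph{Annals of
Applied Probability} 7, 1106--1117.

\bibitem[Pinelis(2021)]{Pinelis}
Pinelis, I. (2021). Monotonicity properties of the gamma family of distributions.
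\emph{Statistics and Probability Letters} 171, 109027.

\bibitem[Pr\'ekopa(1973)]{Prekopa}
Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta
Scientiarum Mathematicarum} 34, 335--343.

\bibitem[Roosta-Khorasani and Sz\'ekely(2015)]{RS}
Roosta-Khorasani, F. and Sz\'ekely, G.~J. (2015). Schur properties of
convolutions of gamma random variables. \emph{Metrika} 78, 997--1014.

\bibitem[Sz\'ekely and Bakirov(2003)]{SB}
Sz\'ekely, G.~J. and Bakirov, N.~K. (2003). Extremal probabilities for Gaussian
quadratic forms. \emph{Probability Theory and Related Fields} 126, 184--202.

\bibitem[Yamazato(1978)]{Yamazato}
Yamazato, M. (1978). Unimodality of infinitely divisible distribution functions
of class $L$. \emph{Annals of Probability} 6, 523--531.

\bibitem[Zhao and Ding(2022)]{ZD}
Zhao, A. and Ding, P. (2022). Reconciling design-based and model-based causal
inferences for split-plot experiments. \emph{Annals of Statistics} 50, 1170--1192.

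\end{thebibliography}

\newpage
\appendix
\setcounter{equation}{0}\setcounter{theorem}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thetheorem}{S\arabic{theorem}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\thesection}{S\arabic{section}}

\begin{center}\LARGE\bf Supplementary Appendix\end{center}

Section~\ref{s:known} states the published results that we use.
Section~\ref{s:gauss} proves the inequalities for Gaussian quadratic forms, and
Section~\ref{s:proofs} proves the theorems. Throughout, $\Phi$ and $\phi$ denote
the standard normal distribution function and density.

\section{Results from the Literature}\label{s:known}

\begin{enumerate}
\item[(R1)] Integrating a log-concave function over some of its variables gives a
log-concave function of the others \citep{Prekopa}.
\item[(R2)] Self-decomposable distributions, which include sums of independent
gamma variables, are unimodal \citep{Yamazato}. The convolution of a unimodal
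distribution with a log-concave density is unimodal \citep{Ibragimov}.
\item[(R3)] If $Q$ is a convex function of a standard normal vector, then
$y\mapsto\Phi^{-1}\{\Pr(Q\le y)\}$ is concave. This is the inequality of
\citet{Ehrhard} applied to the sublevel sets of $Q$.
\item[(R4)] For $y\ge0$, $\Pr\{Q_d(0)>d+y\}$ increases with the integer $d$
\citep{Pinelis}. Hence $\chi^2_{0.95}(d)-d$ increases with $d$. It exceeds $2.84$
for $d\ge1$, $3.99$ for $d\ge2$, and $4.81$ for $d\ge3$.
\item[(R5)] Completely randomize $J$ units to $m$ arms whose proportions tend to
$q_a>0$. Suppose that the stacked vectors $u_j$ of potential outcomes have mean
$\bar u$, that their finite-population covariance matrix tends to $S$, and that
$\max_j\|u_j-\bar u\|^2/J\to0$. Then the stacked arm means $\widehat u$ satisfy
$\sqrt J(\widehat u-\bar u)\stackrel{d}{\to}N(0,\diag(S_{aa}/q_a)-S)$
\citep[Theorems~3 and~5]{LD}.
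\end{enumerate}

\section{Inequalities for Gaussian Quadratic Forms}\label{s:gauss}

\begin{theorem}[Least Favorable Mean and Covariance]\label{t:gauss}
Let $\bar\kappa$, $\nu$ and $c$ be as in~\eqref{e:nu}, and let $t,\Delta>0$
satisfy $\Delta\ge t+c-\nu$. If $X\sim N_k(\theta,\Sigma)$ with
$0\preceq\Sigma\preceq I_k$, $\tr\Sigma\ge k-\bar\kappa$ and
$\|\theta\|^2\ge\Delta$, then
\[
\Pr(\|X\|^2\le t)\ \le\ \Pr\{Q_\nu(\Delta)\le t\}.
\]
\end{theorem}

The proof first turns $\theta$ toward the direction of largest variance. It then
concentrates the variance in as few coordinates as possible. Neither operation
decreases the left side.

\subsection{Basic identities}

Let $X_i\sim N(\theta_i,\lambda_i)$, $i=1,\dots,d$, be independent, with all
$\lambda_i>0$. Let $Q=\sum_iX_i^2$ have distribution function $F$ and density
$g$. In polar coordinates, $g(y)$ is $y^{d/2-1}$ times an entire function that is
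positive on $[0,\infty)$. Also, $F(y)$ is smooth in $(y,\theta,\lambda)$ for
$y>0$. For $\eta>0$, define
\[
K_\eta h(y)=\frac1{2\eta}\int_0^ye^{-v/(2\eta)}h(y-v)\,dv,
\]
and write $K_i$ for $K_{\lambda_i}$. The function $K_\eta g$ is again a density
of the same type, with two additional centered coordinates of variance $\eta$.
The operator $K_\eta$ multiplies Laplace transforms by $(1+2\eta s)^{-1}$, so for
all such densities $h$,
\begin{equation}\label{e:K}
2\eta\,(K_\eta h)'=h-K_\eta h,\qquad
K_ih-K_jh=2(\lambda_j-\lambda_i)(K_iK_jh)'.
\end{equation}
The Laplace transform of $g$ is
$\prod_i(1+2\lambda_is)^{-1/2}\exp\{-s\theta_i^2/(1+2\lambda_is)\}$. Dividing by
$s$, differentiating and inverting gives
\begin{equation}\label{e:deriv}
\frac{\partial F}{\partial\theta_i}=-2\theta_iK_ig,\quad
\frac{\partial^2F}{\partial\theta_i\partial\theta_j}
=-2\delta_{ij}K_ig+4\theta_i\theta_j(K_iK_jg)',\quad
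\frac{\partial F}{\partial\lambda_i}=-K_ig+2\theta_i^2(K_i^2g)'.
\end{equation}
At a given point $y>0$, put $r_i=K_ig(y)/g(y)$ and $r_{ii}=K_i^2g(y)/g(y)$. When
the law of $X$ is tilted by $e^{-sQ}$, the coordinate $X_i$ has mean
$\theta_i/(1+2\lambda_is)$ and variance $\lambda_i/(1+2\lambda_is)$. Inverting
the transforms again, we obtain
\begin{equation}\label{e:cond}
\E(X_i\mid Q=y)=\theta_ir_i,\qquad
\E(X_i^2\mid Q=y)=\lambda_ir_i+\theta_i^2r_{ii}\ \ge\ \theta_i^2r_i^2 ,
\end{equation}
where the inequality is Jensen's. By continuity, these relations hold for every
$y>0$. Summing over $i$ gives the classical integral equation for an infinitely
divisible density,
\begin{equation}\label{e:sum}
y=\sum_i(\lambda_ir_i+\theta_i^2r_{ii}).
\end{equation}
Finally, multiply~\eqref{e:sum} by $g(y)$ and differentiate with the help
of~\eqref{e:K}. This yields
\begin{equation}\label{e:crit}
2=\sum_i\Big\{1-r_i+\frac{\theta_i^2}{\lambda_i}(r_i-r_{ii})\Big\}
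\qquad\text{whenever }g'(y)=0 .
\end{equation}

\subsection{Lemmas}

\begin{lemma}\label{l:shape}
(a) If $\eta\ge\max_i\lambda_i$, then $K_\eta g$ is log-concave and
$g\,K_\eta^2g\le(K_\eta g)^2$.
(b) If $\eta\ge\lambda_i$ for every $i$ with $\theta_i\ne0$, then $K_\eta g$ is
unimodal.
(c) If $g$ is nondecreasing on $(0,y]$, then $(K_\eta g)'>0$ on $(0,y]$ for every
$\eta>0$.
\end{lemma}

\begin{proof}
(a) Let $f=K_\eta g$, and let $p_X$ be the density of $X$. Then
\[
2\eta\,e^{y/(2\eta)}f(y)=\int_{\|u\|\le\sqrt y}e^{\|u\|^2/(2\eta)}p_X(u)\,du .
\]
The integrand is log-concave because $\eta\ge\max_i\lambda_i$, and the set
$\{(u,y):\|u\|^2\le y\}$ is convex. Thus $f$ is log-concave by (R1). With
$\ell=f'(y)/f(y)$, it follows that $f(y-v)\le f(y)e^{-\ell v}$. By~\eqref{e:K},
$1+2\eta\ell=g(y)/f(y)>0$. Hence
$K_\eta f(y)\le f(y)/(1+2\eta\ell)=f(y)^2/g(y)$.

(b) Apply (a) to the coordinates with $\lambda_i\le\eta$; if there are none, the
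exponential kernel is itself log-concave. The remaining coordinates are centered
and contribute a sum of independent gamma variables. Now use (R2).

(c) On $(0,y]$ we have $K_\eta g<g$, and the claim follows from~\eqref{e:K}.
\end{proof}

\begin{lemma}\label{l:direction}
Fix $\lambda$ and $\Delta>0$, and let $0<t<\Delta+\sum_i\lambda_i-\max_i\lambda_i$.
Every maximizer of $F(t)$ on the sphere $\|\theta\|^2=\Delta$ is supported on the
coordinates with the largest $\lambda_i$.
\end{lemma}

\begin{proof}
Let $\theta$ be a maximizer and $\mathcal I=\{i:\theta_i\ne0\}$. After rotating
coordinates of equal variance, we may assume that the $\lambda_i$,
$i\in\mathcal I$, are distinct. All functions below are evaluated at $t$.

By~\eqref{e:deriv}, the Lagrange condition says that $r_i$ has a common value $r$
for $i\in\mathcal I$, and that the Lagrangian is $F+\tau\|\theta\|^2$ with
multiplier $\tau=rg$. By~\eqref{e:K}, $(K_iK_jg)'=0$ for distinct
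$i,j\in\mathcal I$. The Hessian $H$ of the Lagrangian is therefore diagonal, with
\[
H_{ii}=2g\,(r-r_i)\quad(i\notin\mathcal I),\qquad
H_{ii}=2g\,\theta_i^2(r-r_{ii})/\lambda_i\quad(i\in\mathcal I).
\]
At a maximizer, $H$ is negative semidefinite on the hyperplane $\theta^\perp$.
Hence $r_i\ge r$ for $i\notin\mathcal I$, and $H$ has at most one positive entry.
So there is an $l\in\mathcal I$ such that $r_{ii}\ge r$ for all
$i\in\mathcal I\setminus\{l\}$. We use~\eqref{e:cond} for the $l$th term
of~\eqref{e:sum} and obtain
\[
t\ \ge\ \theta_l^2r^2+r\sum_{i\ne l}(\lambda_i+\theta_i^2).
\]
If $r\ge1$, this contradicts the assumed bound on $t$. Thus $r<1$.

Let $j\in\mathcal I$ have the largest variance within $\mathcal I$. Since
$r_j<1$, we have $(K_jg)'(t)>0$. By Lemma~\ref{l:shape}(b), $K_jg$ is unimodal,
so it is nondecreasing on $(0,t]$. Lemma~\ref{l:shape}(c), applied to $K_jg$,
gives $(K_iK_jg)'(t)>0$ for every $i$. By~\eqref{e:K}, $r_i-r_j$ then has the
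same sign as $\lambda_j-\lambda_i$. But $r_i\ge r_j$ for all $i$, with equality
on $\mathcal I$. It follows that $\lambda_j=\max_i\lambda_i$ and
$\mathcal I=\{j\}$.
\end{proof}

\begin{lemma}\label{l:mode}
Let $\theta=(\sqrt\Delta,0,\dots,0)$, $\lambda_1=\max_i\lambda_i$ and
$\mu=\E(Q)=\Delta+\sum_i\lambda_i$.
\begin{enumerate}
\item[(a)] $K_{\lambda_1}g$ is nondecreasing on $(0,\mu-\lambda_1]$.
\item[(b)] If $d\ge3$ and $\lambda_1=\lambda_i=1$ for some $i\ge2$, then $g$ is
nondecreasing on $(0,\mu-4]$.
\item[(c)] If $\lambda_1=1$ and $\lambda_i\ge1/3$ for three indices $i\ge2$, then
$g$ is nondecreasing on $(0,\mu-9/2]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The density $K_{\lambda_1}g$ is log-concave and vanishes at zero, so it has a
mode $y_0>0$. At $y_0$, \eqref{e:K} and Lemma~\ref{l:shape}(c) give $r_1=1$ and
$r_i\ge r_1$. By~\eqref{e:cond} and~\eqref{e:sum},
$y_0\ge\Delta+\sum_{i\ge2}\lambda_i$.

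(b), (c) Since $d\ge3$, we have $g(0)=0$ and $g'>0$ near zero. Let $y_0$ be the
first positive zero of $g'$. At $y_0$, put $\psi_i=1-r_i$ and $\psi=\psi_1$.
Integration by parts gives
\[
\psi_i=\int_0^{y_0}e^{-v/(2\lambda_i)}\,\frac{g'(y_0-v)}{g(y_0)}\,dv ,
\]
where the ratio is a probability density on $(0,y_0)$. Thus $0<\psi_i<1$, and
$\psi_i\ge\psi^{1/\lambda_i}$ by Jensen's inequality. Equation~\eqref{e:crit}
reads $2=\sum_i\psi_i+\Delta(r_1-r_{11})$. Together with~\eqref{e:sum} and
$\lambda_i\le1$, it gives
\[
\mu-y_0=\sum_i\lambda_i\psi_i+\Delta(r_1-r_{11})+\Delta\psi\ \le\ 2+\Delta\psi .
\]
By Lemma~\ref{l:shape}(a), $r_1-r_{11}\ge r_1-r_1^2=\psi(1-\psi)$. Therefore
\[
\Delta\psi(1-\psi)\ \le\ 2-\sum_i\psi_i .
\]
In case (b), the right side is at most $2(1-\psi)$, so $\Delta\psi\le2$. In
case~(c), it is at most $2-\psi-3\psi^3\le\frac52(1-\psi)$, because
$6\psi^3-3\psi+1\ge1-2/\sqrt6>0$ on $[0,1]$. So $\Delta\psi\le5/2$.
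\end{proof}

\subsection{Proof of Theorem~\ref{t:gauss}}

Increasing $\Delta$ if necessary, we may assume that $\|\theta\|^2=\Delta$. If
$\Sigma=0$, then $\nu=1$ and $\Delta>t$, so the claim is trivial. Otherwise
$\|X\|^2$ has no atoms. Replacing $\Sigma$ by $(1-\epsilon)\Sigma+\epsilon I_k$
and letting $\epsilon\to0$, we may assume that $\Sigma$ is positive definite, and
by rotation that $\Sigma=\diag(\lambda)$. The changes below preserve
$\sum_i\lambda_i$ and keep every $\lambda_i$ in $[0,1]$. A centered coordinate is
dropped when its variance reaches zero; $F(t)$ is continuous at such points.
Throughout, $\sum_i\lambda_i-\max_i\lambda_i\ge\nu-1$, and hence
\begin{equation}\label{e:range}
t<\Delta+\sum_i\lambda_i-\max_i\lambda_i .
\end{equation}

\emph{Step 1: the direction of the mean.} By Lemma~\ref{l:direction}, we may take
$\theta=(\sqrt\Delta,0,\dots,0)$ with $\lambda_1=\max_i\lambda_i$.

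\emph{Step 2: the variance along the mean.} For $i\ge2$, \eqref{e:K}
and~\eqref{e:deriv} give
\[
\Big(\frac\partial{\partial\lambda_1}-\frac\partial{\partial\lambda_i}\Big)F(t)
=2(\lambda_1-\lambda_i)(K_iK_{\lambda_1}g)'(t)+2\Delta(K_{\lambda_1}^2g)'(t).
\]
This is nonnegative by~\eqref{e:range} and Lemmas~\ref{l:mode}(a)
and~\ref{l:shape}(c). We can therefore move variance to the first coordinate
until $\lambda_1=\min(1,\tr\Sigma)$.

Suppose that $\nu=1$, and put $a_\pm=\sqrt\Delta\pm\sqrt t$ and
$\sigma=\sqrt{\lambda_1}$. Then
\[
F(t)\le\Pr(X_1^2\le t)=\Phi(-a_-/\sigma)-\Phi(-a_+/\sigma).
\]
Differentiation shows that the right side is nondecreasing in $\sigma\in(0,1]$ if
$e^{2\sqrt{\Delta t}}\ge a_+/a_-$, that is, if
$\tanh\sqrt{\Delta t}\ge\sqrt{t/\Delta}$. This holds because
$\tanh y\ge y/\sqrt{1+y^2}$ and $\Delta(\Delta-t)\ge1$. Setting $\sigma=1$ proves
the theorem for $\nu=1$.

\emph{Step 3: the remaining variances.} Now let $\nu>1$. Then $\lambda_1=1$,
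$\tr\Sigma\ge\nu$ and $\mu=\Delta+\tr\Sigma\ge t+c$. Suppose that at least two
variances lie in $(0,1)$. Let $\lambda_j$ be the largest of these and $\lambda_i$
another. Move variance from $i$ to $j$ until $\lambda_j=1$ or $\lambda_i=0$.
Along this path, the derivative of $F(t)$ is
\begin{equation}\label{e:transfer}
2(\lambda_j-\lambda_i)\,p'(t),\qquad p=K_iK_jg .
\end{equation}
The density $p$ has mean $\mu_p=\mu+2(\lambda_i+\lambda_j)$, and $\lambda_j$
appears at least three times among the variances of its centered coordinates. We
apply Lemma~\ref{l:mode} to $p$ to show that $p'(t)\ge0$.
\begin{itemize}
\item If $k-\nu\le1$, then $\lambda_i+\lambda_j\ge1$ and $\lambda_j\ge1/2$.
Part~(c) applies, and $\mu_p-9/2\ge\mu-5/2\ge t$.
\item If $k-\nu>1$ and some centered coordinate has variance one, then part~(b)
applies, and $\mu_p-4\ge t$.
\item In the remaining case, $k-\nu>1$ and $\lambda_j$ is the largest variance of
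a centered coordinate. The rounding convention for $k=3$ implies that $k\ge4$.
Since $\tr\Sigma\ge k-2$, we have $\lambda_j\ge(k-3)/(k-1)\ge1/3$. Part~(c)
applies, and $\mu_p-9/2>\mu-4\ge t$.
\end{itemize}
After finitely many moves, at most one variance lies in $(0,1)$. The quadratic
form is then distributed as $Q_{\tr\Sigma}(\Delta)$, which stochastically
dominates $Q_\nu(\Delta)$. \qed

\subsection{The range of validity and the null distribution}

The next lemma shows that the restriction $\Delta\ge t+c-\nu$ holds automatically
at conventional error rates.

\begin{lemma}\label{l:auto}
Let $\beta\le0.2$. Suppose that $t\ge\chi^2_{0.95}(k)$, or that $k\ge2$, $c=5/2$
and $t\ge\chi^2_{0.95}(k-1)$. Then $s^2(t,1-\beta,\nu)\ge t+c-\nu$.
\end{lemma}

\begin{proof}
Let $\Delta=t+c-\nu$, which is positive by (R4), and let $Q=Q_\nu(\Delta)$, so
that $\E(Q)=t+c$. It suffices to show that $F(t)>0.2$. Suppose instead that
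$F(t)=\Phi(-\zeta)$ with $\zeta\ge0.84$. The function $\Phi^{-1}\circ F$ is
concave by (R3), and it maps $Q$ to a standard normal variable. Bounding it by
its tangent at $t$ and taking expectations gives
$0\le-\zeta+c\,g(t)/\phi(\zeta)$. On the other hand, \eqref{e:deriv} gives
\[
2\sqrt\Delta\,r_1g(t)=-\frac{\partial F(t)}{\partial\theta_1}
=-\E\{G_1\mathbf 1(Q\le t)\}\le\phi(\zeta),
\]
because $\{G_1\le-\zeta\}$ minimizes this expectation among events of probability
$\Phi(-\zeta)$. Hence $\Delta r_1^2\le c^2/(4\zeta^2)$, which is less than $2.22$
if $c=5/2$ and less than $5.67$ if $c=4$.

By its definition, $\eta K_\eta g$ increases with $\eta$, so
$\lambda_ir_i\le r_1$. Also $r_{11}\le r_1^2$ by Lemma~\ref{l:shape}(a), and
$r_1\le1$ by Lemma~\ref{l:mode}(a). Thus \eqref{e:sum} gives
\begin{equation}\label{e:contra}
t\ \le\ \lceil\nu\rceil r_1+\Delta r_1^2\ \le\ \lceil\nu\rceil+\Delta r_1^2 .
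\end{equation}
We compare this with (R4). If $c=4$, then $k\ge3$ and $\lceil\nu\rceil\le k-1$,
so $t>\lceil\nu\rceil+5.81$, a contradiction. If $c=5/2$, then $t>k+2.84$, again
a contradiction, except possibly when $k=2$ under the second hypothesis. In that
case $t>3.84$ and $\Delta>4.34$, so $r_1<0.72$. Then \eqref{e:contra} gives
$t<3.66$, which is also a contradiction.
\end{proof}

The last lemma is a central comparison of the kind proved by \citet{Bock} and
\citet{RS}. We include a proof to obtain the range that we need.

\begin{lemma}\label{l:null}
Let $m\ge2$, $u\in[0,1]$ and $\alpha\le0.05$. If $X\sim N_m(0,\Sigma)$ with
$\Sigma\preceq I_m$ and $\tr\Sigma\le m-u$, then
$\Pr\{\|X\|^2>t_\alpha(u)\}\le\alpha$.
\end{lemma}

\begin{proof}
Put $t=t_\alpha(u)$. By increasing eigenvalues, we may assume that
$\tr\Sigma=m-u$. The moves of Step~3 lead to $Q_{m-u}(0)$, so it suffices to show
that $p'(t)\le0$ in~\eqref{e:transfer}. The density $p$ is unimodal by (R2). Let
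$y_0$ be a mode, and let $\lambda_1,\dots,\lambda_d$ be the variances that define
$p$, where $6\le d\le m+4$. Form the ratios $r_l$ from $p$ at $y_0$.
By~\eqref{e:crit}, $\sum_lr_l=d-2$. By~\eqref{e:K} and Lemma~\ref{l:shape}(c),
$r_l$ decreases with $\lambda_l$. Equation~\eqref{e:sum} and Chebyshev's sum
inequality give
\[
y_0=\sum_l\lambda_lr_l\le\frac{d-2}d\sum_l\lambda_l .
\]
If $m\ge3$, then $y_0\le m+2<\chi^2_{0.95}(m-1)\le t$ by (R4). If $m=2$, then
$d=6$ and $y_0\le2(2-u)\le\max\{3.84,\,5.99(1-u)\}\le t$. In both cases,
$p'(t)\le0$.
\end{proof}

\section{Proofs of the Theorems}\label{s:proofs}

We begin with the limiting distribution of $T$. Under stratified interference, it
follows from \citet{ZD} and JIM; see \citet{HT} for central limit theorems
without exposure mappings. The version that we need has a short proof.

\begin{lemma}\label{l:clt}
Suppose that Assumptions~\ref{a:design} and~\ref{a:partial} and
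Condition~\ref{c:reg} hold, and let $\theta_J=\sqrt J\,W^{-1/2}x$. Then
$\widehat D-V\to0$ in probability. Moreover, every subsequence has a further
subsequence along which $R\to R^*$ and one of the following holds:
(i) $\|\theta_J\|\to\infty$ and $T\to\infty$ in probability;
(ii) $\theta_J\to\theta$ and $T\stackrel{d}{\to}\|X\|^2$, where
$X\sim N_k(\theta,I_k-R^*)$.
\end{lemma}

\begin{proof}
Pass to a subsequence along which $q_a$, $C$, $S_b$ and
$\Lambda=\diag(\Lambda_1,\dots,\Lambda_m)$ converge, and use the same symbols for
their limits. Draw all the $U_j(a)$ independently of one another and of the
allocation. This does not change the joint law of the pairs $(A_j,U_j(A_j))$. Let
$u_j$ be the stacked vector of $U_j(a)-\oY(a)$, $a=1,\dots,m$, and let $\bar u$
be its mean over $j$.

By Condition~\ref{c:reg}(c) and Lyapunov's theorem,
$\sqrt J\bar u\stackrel{d}{\to}N(0,\Lambda)$. The same condition gives
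$J^{-2}\sum_j\|u_j\|^4\to0$ in probability, and hence $\max_j\|u_j\|^2/J\to0$ in
probability. By Chebyshev's inequality, the finite-population covariance matrix
of the $u_j$ tends to $S_b+\Lambda$ in probability. Apply (R5) conditionally on
the $u_j$. The conditional characteristic function of $\sqrt J(\wY-\oY-\bar u)$
then converges in probability to that of $N(0,V-S_b-\Lambda)$. Since $\bar u$ is
a function of the $u_j$, we obtain
$\sqrt J(\wY-\oY)\stackrel{d}{\to}N(0,V-S_b)$.

Given the $u_j$, each of their sample second moments in arm $a$ is unbiased for
the population second moment and has variance $O(J^{-2}\sum_j\|u_j\|^4)$. Thus
$\widehat\Omega_a-\Omega_a\to0$ in probability. The claims about $T$ follow from
Slutsky's theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{t:trace}}

Let $M_a$ be the $J\times k$ matrix whose $j$th row is
$\{q_a(J-1)\}^{-1/2}\{\oY_j(a)-\oY(a)\}^\top C_{(a)}^\top$. Stack
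$M_1,\dots,M_m$ vertically into $M$, and put
$L=(\sqrt{q_1}I_J,\dots,\sqrt{q_m}I_J)$. Then
\[
LL^\top=I_J,\qquad CS_bC^\top=M^\top L^\top LM,\qquad
M^\top M=\sum_aq_a^{-1}C_{(a)}B_aC_{(a)}^\top\preceq\gamma W .
\]
Hence $0\preceq R\preceq\gamma I_k$. Let $P_a$ be the orthogonal projection onto
the column space of $M_a$, and let $P=\diag(P_1,\dots,P_m)$. The matrix
$MW^{-1}M^\top$ has eigenvalues at most $\gamma$, and its range lies in that of
$P$. So $MW^{-1}M^\top\preceq\gamma P$, and
\[
\kappa=\tr(LMW^{-1}M^\top L^\top)\le\gamma\tr(LPL^\top)
=\gamma\sum_aq_a\rank(M_a)\le\gamma\sum_aq_a\rank(C_{(a)}).
\]
For $C=C_1$, we have $W=\diag(\omega_a/q_a)$, and $CS_bC^\top$ has diagonal
entries $b_a$. \qed

\subsection{Proof of Theorem~\ref{t:main}}

Take a subsequence along which $\Pr(T>t)$ tends to its $\liminf$, and apply
Lemma~\ref{l:clt}. In case~(i), the limit is one. In case~(ii), it is at least
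$\Pr(\|X\|^2>t)$. Here $\|\theta\|^2\ge\Delta$, and $\Sigma=I_k-R^*$ satisfies
$0\preceq\Sigma\preceq I_k$ and $\tr\Sigma\ge k-\bar\kappa$.
Theorem~\ref{t:gauss} now gives part~(a). For part~(b), set
$t=\chi^2_{1-\alpha}(k)$ and $\Delta=s^2(t,1-\beta,\nu)$. By Lemma~\ref{l:auto},
these satisfy the restriction in part~(a). \qed

\subsection{Proof of Theorem~\ref{t:sharp}}

Put $\gamma_1=\min(1,k-\nu)$ and $\gamma_0=k-\nu-\gamma_1$. Choose bounded pairs
$(\xi_{j1},\xi_{j0})$ that sum to zero over $j$ and whose covariance matrix tends
to $I_2$. The treated counts are distinct, so $n_j\ge3$. In cluster $j$, let
$(e_{ij}(1,a))_i$ and $(e_{ij}(0,a))_i$ be multiples of $(1,-1,0,\dots,0)$ and
$(1,1,-2,0,\dots,0)$. Scale them so that, under mechanism $a$, the mean of
$e_{ij}(z,a)$ over the units with $Z_{ij}=z$ has variance one. The scale factors
are bounded because the $n_j$ are. The two means are uncorrelated because the two
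vectors are centered and orthogonal.

For $C=C_3$, choose $h_1,\dots,h_m$ with nonzero finite limits and
$\sum_aq_ah_a=0$, and let
\begin{equation}\label{e:construct}
Y_{ij}(z,a)=\oY(z,a)+h_a^{-1}\big\{\sqrt{\gamma_z}\,\xi_{jz}
+\sqrt{1-\gamma_z}\,e_{ij}(z,a)\big\}.
\end{equation}
In the limit, $\Omega_a=h_a^{-2}I_2$, and the $(a,a')$ block of $S_b$ is
$(h_ah_{a'})^{-1}\diag(\gamma_1,\gamma_0)$. Let $v_z\in\mathbb R^{2m}$ have the
entry $q_ah_a$ in position $(z,a)$ for each $a$, and zeros elsewhere. Then
$S_bv_z=\gamma_zVv_z$ in the limit. Since $\sum_aq_ah_a=0$, we can write
$v_z=C_3^\top y_z$, and so $C_3S_bC_3^\top y_z=\gamma_zWy_z$. The vectors $y_1$
and $y_0$ are linearly independent, and the rank of the limiting $S_b$ is the
number of positive $\gamma_z$. Therefore $R^*=\lim R$ has the eigenvalues
$\gamma_1,\gamma_0,0,\dots,0$.

For $C=C_1$, we have $\gamma_0=0$. Use~\eqref{e:construct} with $h_a=1$ for
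$z=1$, and put $Y_{ij}(0,a)=\oY(0,a)$. Then
$R^*=\gamma_1(\sqrt{q_aq_{a'}})_{a,a'}$, whose eigenvalues are
$\gamma_1,0,\dots,0$.

In both cases, the nonzero eigenvalues of $I_k-R^*$ are the weights that define
$Q_\nu$. Let $\theta$ be an eigenvector with eigenvalue one and
$\|\theta\|^2=\Delta$. Neither $W$ nor $R$ depends on $\oY$, so we may choose a
bounded $\oY$ with $C\oY=J^{-1/2}W^{1/2}\theta$. Lemma~\ref{l:clt} gives
$T\stackrel{d}{\to}Q_\nu(\Delta)$. \qed

\subsection{Proof of Theorem~\ref{t:recal}}

Neyman's bound on the variance of a difference in means, applied in each cluster,
gives $\omega_a-b_a\le w_a$. Hence $\kappa_0\le\kappa\le1$ by
Theorem~\ref{t:trace}.

Next, $\widehat w_a$ is unbiased for $w_a$. Since $n_{jz}(a)\ge2$, the ratio
$\widehat\sigma_j^2(z)/n_{jz}(a)$ is at most the mean of
$\{Y_{ij}(z,a)-\oY_j(z,a)\}^2$ over the units with $Z_{ij}=z$. By Jensen's
inequality, its second moment given $A_j=a$ is at most
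$n_j^{-1}\sum_i\{Y_{ij}(z,a)-\oY_j(z,a)\}^4$. The contributions of different
clusters to $\widehat w_a$ are nonpositively correlated, because they are
nonnegative, conditionally independent given the allocation, and
$\Pr(A_j=A_l=a)\le q_a^2$ for $j\ne l$. Condition~\ref{c:within} therefore makes
the variance of $\widehat w_a$ tend to zero. As $\omega_a$ is bounded away from
zero, Lemma~\ref{l:clt} gives $\widehat\kappa-\kappa_0\to0$ in probability.

Now pass to a subsequence as in Lemma~\ref{l:clt} along which $\kappa_0\to u$.
Then $t_\alpha(\widehat\kappa)\to t_\alpha(u)$ in probability. Under $H_0$, we
have $T\stackrel{d}{\to}\|X\|^2$ with $X\sim N_m(0,\Sigma)$, $\Sigma\preceq I_m$
and $1\le\tr\Sigma\le m-u$. This limit has no atoms, so the level follows from
Lemma~\ref{l:null}. Under the alternative,
$t_\alpha(u)\le t_\alpha(\underline\kappa)$. The power then follows as in the
proof of Theorem~\ref{t:main}, with
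$t=t_\alpha(\underline\kappa)\ge\chi^2_{0.95}(m-1)$ and the second case of
Lemma~\ref{l:auto}. If all $w_a\to0$, then $\kappa_0\to1$.

For~\eqref{e:strict}, test $N_m(0,I_m)$ against the mixture of $N_m(\theta,I_m)$
over $\theta$ uniform on the sphere of radius $\sqrt\Delta>0$ in the first $m-1$
coordinates. The likelihood ratio is strictly increasing in the norm of those
coordinates. The $\chi^2$ test based on them is thus the unique most powerful
test. In particular, at every $\Delta>0$ it is strictly more powerful than the
$\chi^2$ test based on all $m$ coordinates. \qed

\subsection{Proof of Theorem~\ref{t:minimax}}

The upper bounds on $\Delta^*$ follow from Theorems~\ref{t:recal}
and~\ref{t:main}. For the lower bounds, we draw a null sequence and an
alternative sequence of populations at random, independently of the assignments.
By the strong law of large numbers, the sequences below belong to $\mathcal P$
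almost surely, and $Jx^\top W^{-1}x\to\Delta$ under the alternative. Suppose that
a test succeeds at $\Delta$. By Fatou's lemma, its rejection probability,
averaged over the draw, has $\limsup$ at most $\alpha$ under the null and
$\liminf$ at least $1-\beta$ under the alternative. In both constructions,
$Y_{ij}(z,a)$ does not depend on $i$, so the second-stage assignments carry no
information. We condition on the allocation $(A_1,\dots,A_J)$.

(a) Let $G_1,G_2,\dots$ be independent standard normal, and put
$\xi_j=G_j-J^{-1}\sum_{l\le J}G_l$. Set
\[
Y_{ij}(0,a)=0,\qquad Y_{ij}(1,a)=x_a+\sqrt{\omega_a^*}\,\xi_j .
\]
Under the null, $x=0$. Under the alternative,
$x_a=(\Delta\omega_a^*/J_a)^{1/2}(\Pi v)_a$. Here $v$ is independent of the $G_j$
and uniform on the unit sphere of $\mathbb R^{m-1}$, and the columns of $\Pi$
form an orthonormal basis of $(\sqrt{q_1},\dots,\sqrt{q_m})^\perp$.

The data are equivalent to $h+\xi\in\mathbb R^J$, where
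$h_j=x_{A_j}/(\omega^*_{A_j})^{1/2}$. The vector $\xi$ is standard normal on the
hyperplane of vectors with zero sum. The vectors in this hyperplane that are
constant on each arm form a subspace of dimension $m-1$. Under the alternative,
$h$ is uniform on the sphere of radius $\sqrt\Delta$ in that subspace. The
likelihood ratio is thus increasing in the norm of the projection of the data
onto the subspace. The Neyman--Pearson lemma gives
$1-\beta\le\Pr\{Q_{m-1}(\Delta)>\chi^2_{1-\alpha}(m-1)\}$, as required.

(b) Now let $G_0,G_1,\dots$ be independent $N_2(0,I_2)$ vectors, and put
$\xi_j=G_j-J^{-1}\sum_{l=1}^JG_l$. Set $Y_{ij}(z,a)=\oY_j(z,a)$, where
\[
\oY_j(1)=G_0+x/2+\xi_j,\qquad \oY_j(2)=G_0-x/2+O\xi_j .
\]
Under the null, $x=0$ and $O=I_2$. Under the alternative,
$x=2\sqrt{\Delta/J}\,v$ and $O=2vv^\top-I_2$, where $v$ is independent of the
$G_j$ and uniform on the unit circle. In both cases, $O$ is orthogonal and
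$W\to4I_2$.

The data consist of the two arm means and the deviations from them. The
deviations are independent of the arm means, and their law is the same for every
orthogonal $O$. They can therefore be discarded. Let $N$ be $\sqrt J$ times the
mean of $\xi_j$ in the first arm, so that $N\sim N_2(0,I_2)$. The arm means are
equivalent to
\[
X=\frac{\sqrt J}2\{\wY(1)-\wY(2)\}=\frac{\sqrt J}2x+\frac{I_2+O}2N
\quad\text{and}\quad
\frac{\wY(1)+\wY(2)}2=G_0+\frac{I_2-O}{2\sqrt J}N .
\]
Under either hypothesis, the law of this pair is within $o(1)$ of the law of
$(X,G_0)$ in total variation. Hence it suffices to consider randomized tests
based on $X$.

Under the null, $X\sim N_2(0,I_2)$. Under the alternative,
$X=(\sqrt\Delta+v^\top N)v$, so that $\|X\|^2\sim Q_1(\Delta)$. Call these laws
$P_0$ and $P_1$. Both are rotation invariant. Comparing their radial densities,
we find that $dP_1/dP_0=\rho(\|X\|)$ with
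$\rho(u)\propto\cosh(\sqrt\Delta\,u)/u$. The function $\cosh(y)/y$ first
decreases and then increases, and its minimum is at a point $y<1.2$. Since
$\sqrt{\Delta t}>1.2$, we have $\rho(u)\ge\rho(\sqrt t)$ for $u>\sqrt t$. If
$u\le\sqrt t$ and $\rho(u)>\rho(\sqrt t)$, then $\sqrt\Delta\,u<1.2$. As
$\cosh(1.2)<2$, this implies $u<\epsilon=2\sqrt t/\cosh\sqrt{\Delta t}$. For any
test $\varphi$, it follows that
\[
\int\{\varphi-\mathbf 1(\|X\|^2>t)\}\{\rho(\|X\|)-\rho(\sqrt t)\}\,dP_0
\ \le\ P_1(\|X\|\le\epsilon).
\]
Because $P_0(\|X\|^2>t)=\alpha$, this can be rewritten as
\[
\int\varphi\,dP_1\ \le\ P_1(\|X\|^2>t)+P_1(\|X\|\le\epsilon)
+\rho(\sqrt t)\Big(\int\varphi\,dP_0-\alpha\Big).
\]
Taking limits proves~\eqref{e:lower}. For $\alpha=0.05$ and $\Delta=10.81$, we
have $\sqrt\Delta-\sqrt t<0.8402$. The two terms in~\eqref{e:lower} are then
below $0.7997$ and $10^{-4}$, so no test succeeds with $\beta=0.2$. For
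$\Delta=10.83$, we have $\sqrt\Delta-\sqrt t>0.843>\Phi^{-1}(0.8)$, so
$s^2(t,0.8,1)<10.83$. \qed

\end{document}
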